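\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\H{\mathbb{H}}
\def\cC{\mathcal{C}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cY{\mathcal{Y}}
\def\chu{\chi_{\mathrm u}}
\def\cho{\chi_{\mathrm o}}
\def\chc{\chi_{\mathrm c}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{\it Example}
\newtheorem{rema}{\it Remark}

\begin{document}

\title{\bf Blockwise simultaneous diagonalization of Hermitian matrices:
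$m$ orthogonal blocks suffice for $m$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several Hermitian matrices are rarely simultaneously diagonalizable via congruence (SDC).
We ask into how many subspaces the underlying space must be split so that they become SDC on each subspace.
We prove that any $m$ Hermitian (resp., real symmetric) matrices, of any order $n$, can be brought by one unitary (resp., orthogonal) congruence to a common block form with at most $m$ diagonal blocks, each of which is a diagonal matrix.
For $m=1$ this is the spectral theorem.
For $n>(m-1)^2$, almost no collection has such a unitary reduction with fewer blocks.
If $m\ge2$ and the matrices have a positive definite real linear combination, then the space is an orthogonal sum of at most $m-1$ subspaces on which they are SDC, and this is optimal for $n>(m-2)^2$.
When the subspaces need not be orthogonal, we determine the worst case only up to a factor that tends to $2$ as $n\to\infty$.
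The proof computes a Stiefel--Whitney class on a manifold of partially unordered frames and is not constructive.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textbf{Notations and preliminaries}.
Throughout, $\F$ is $\R$ or $\C$, $d=\dim_\R\F$, and $N=n(n-1)/2$.
We write $\H^n$ for the real vector space of Hermitian matrices in $\F^{n\times n}$.
When $\F=\R$, ``Hermitian'' means real symmetric and ``unitary'' means orthogonal.
The orthogonal projection onto a subspace $V\subseteq\F^n$ is $P_V$.
``Almost every'' refers to Lebesgue measure.

Let $\cC=(C_1,\ldots,C_m)$ be a collection of matrices in $\H^n$. We call $\cC$
\begin{enumerate}[(i)]
\item \textit{SDC on $V$} if $V$ has a basis $x_1,\ldots,x_r$ with $x_i^*C_\ell x_j=0$ for all $i\ne j$ and all $\ell$;
\item \textit{unitarily SDC on $V$} if this basis can be taken orthonormal, or equivalently if the compressions $P_VC_\ell P_V$ commute;
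\item \textit{definite} if some real linear combination of the $C_\ell$ is positive definite.
\end{enumerate}
The \textit{blockwise SDC problem} asks for the least $p$ such that $\F^n=V_1\oplus\cdots\oplus V_p$ and $\cC$ is SDC on every $V_b$.
Equivalently, we seek a nonsingular $P$ and one block partition such that
\[
P^*C_\ell P=\begin{bmatrix}D_{\ell1}&*&\cdots&*\\ *&D_{\ell2}&\cdots&*\\ \vdots&\vdots&\ddots&\vdots\\ *&*&\cdots&D_{\ell p}\end{bmatrix},
\qquad \ell=1,\ldots,m,
\]
with all $D_{\ell b}$ diagonal.
In these coordinates every form $x^*C_\ell x$ is separable in each group of variables once the other groups are fixed.
We denote the least $p$ by
\begin{itemize}
\item $\chc(\cC)$ if there is no further restriction;
\item $\cho(\cC)$ if the $V_b$ must be mutually orthogonal;
\item $\chu(\cC)$ if, in addition, $\cC$ must be unitarily SDC on every $V_b$, that is, if $P$ must be unitary.
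\end{itemize}
Thus $\chc\le\cho\le\chu\le n$.
The first two numbers equal $1$ exactly when $\cC$ is SDC, and the third equals $1$ exactly when the matrices commute.

We need two standard facts from topology.
Cohomology has coefficients in $\Z/2$ unless stated otherwise.
For a real vector bundle $E$ of rank $k$, let $e(E)=w_k(E)$ be its top Stiefel--Whitney class.

\begin{lemm}[see \cite{MS}]\label{lem:euler}
Let $Y$ be a closed smooth manifold and $E$ a smooth real vector bundle of rank $k$ over $Y$.
\begin{enumerate}[\rm (i)]
\item The class $e$ commutes with pullbacks and satisfies $e(E\oplus E')=e(E)e(E')$. If $e(E)\ne0$, then every continuous section of $E$ has a zero.
\item If a smooth section of $E$ is transverse to the zero section and has zero set $Z$, then
$\langle e(E)\,u,[Y]\rangle=\langle u|_Z,[Z]\rangle$ for every $u\in H^{\dim Y-k}(Y)$.
\item For $\F$-line bundles $A$ and $B$, one has $e(\Hom_\F(A,B))=e(A)+e(B)$.
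\end{enumerate}
\end{lemm}

A \textit{frame} is an ordered $n$-tuple $L=(L_1,\ldots,L_n)$ of mutually orthogonal lines in $\F^n$.
The frames form the flag manifold $\cF$, which is closed, connected and of dimension $dN$.
Each $L_i$ defines a line bundle over $\cF$, and we put $t_i=e(L_i)\in H^d(\cF)$.

\begin{lemm}\label{lem:flag}
Let $a_1,\ldots,a_n$ be nonnegative integers with sum $N$.
Then $\langle t_1^{a_1}\cdots t_n^{a_n},[\cF]\rangle=1$ if $(a_1,\ldots,a_n)$ is a permutation of $(0,1,\ldots,n-1)$. Otherwise this number is $0$.
\end{lemm}
\begin{proof}
By Borel's theorems \cite{Bo1,Bo2}, $H^*(\cF)$ is the quotient of $(\Z/2)[t_1,\ldots,t_n]$ by the ideal of the elementary symmetric polynomials.
For an integer polynomial $f$, homogeneous of degree $N$, define the integer
\[
\lambda(f)=\Big(\sum_{\sigma\in S_n}\sgn(\sigma)\,\sigma f\Big)\Big/\prod_{i<j}(t_j-t_i).
\]
An antisymmetric polynomial of degree less than $N$ is zero, so $\lambda$ vanishes on multiples of the elementary symmetric polynomials.
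It is $\pm1$ on a monomial with distinct exponents and $0$ on any other monomial.
Distinct nonnegative integers $a_1,\ldots,a_n$ with sum $N$ are $0,\ldots,n-1$ in some order.
Hence $\lambda$ induces a nonzero functional on $H^{dN}(\cF)=\Z/2$, which must be evaluation on $[\cF]$.
\end{proof}

\noindent
\textbf{History of the problem}.
The question of when $\chc(\cC)=1$ was raised for real symmetric matrices in \cite{HU}.
Jiang and Li \cite{JL} treated real definite collections, and the complex symmetric analogue was solved in \cite{BMV}.
Le and Nguyen \cite[Theorem 7]{LN} proved that Hermitian matrices are SDC if and only if the system
\begin{equation}\label{eq:sdp}
X\succ0,\qquad C_iXC_j=C_jXC_i\quad(1\le i<j\le m)
\end{equation}
has a solution.
Their criterion is our starting point: we ask what can still be diagonalized when \eqref{eq:sdp} is infeasible.
Wang and Jiang \cite{WJ} deal with such collections by perturbing them or by adding variables.
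Simultaneous block diagonalization \cite{FHH} asks for the opposite pattern to ours, with zeros outside the diagonal blocks.

The number $\chu(\cC)$ is the chromatic number of the operator system spanned by $I,C_1,\ldots,C_m$, in the sense of \cite{KM,BTW}.
A greedy argument of Knill, Laflamme and Viola \cite[Theorem 3]{KLV} gives a subspace of dimension at least $n/(m+1)$ on which $\cC$ is unitarily SDC.
Repeating it on the orthogonal complement gives
\[
\chu(\cC)\le(m+1)\ln n+1 .
\]
We know of no earlier bound on $\chu$ independent of $n$, for any $m\ge2$.
If the compressions must be scalar rather than diagonal, Lu \cite{Lu} showed that no such bound exists.
The multi-paving theorem of Ravichandran and Srivastava \cite{RS} does have a dimension-free number of blocks. It keeps the basis fixed and makes the off-diagonal entries within the blocks small in norm, not zero.

Two earlier uses of topology are closest to our method.
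An and \DJ okovi\'c \cite{AD} impose zero patterns on one complex matrix by unitary similarity, using a product of differences $t_i-t_j$ in the real cohomology of $\cF$.
Blagojevi\'c and Karasev \cite{BK} find a single partial frame that is orthogonal for several forms, using mod $2$ classes and the symmetry that permutes the frame.
We borrow from both papers.
We also use the observation behind Rattray's theorem \cite{Ra}, as presented in \cite[proof of Theorem 1]{BK}: a matrix with simple spectrum has exactly one unordered eigenframe, and it is a nondegenerate solution.

\medskip\noindent
\textbf{Contribution of the paper}.
The following results hold over both $\R$ and $\C$.
\begin{itemize}
\item Every collection of $m$ Hermitian matrices satisfies $\chu\le m$ (Theorem \ref{theo:unitary}). More precisely, there is a unitary $U$ such that
\[
(U^*C_\ell U)_{ij}=0\quad\text{for all $\ell$ whenever $i\ne j$ and $i\equiv j\pmod m$.}
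\]
One may even prescribe different matrices for different blocks.
\item Every definite collection with $m\ge2$ satisfies $\cho\le m-1$ (Theorem \ref{theo:definite}).
\item The first bound is attained by almost every collection when $n>(m-1)^2$. The second is attained by almost every definite collection when $n>(m-2)^2$ (Theorem \ref{theo:lower}).
\item For $\chc$ we obtain less: for $m\ge2$ its worst case lies between $mn/(2n+m-2)$ and $m$.
\end{itemize}
Among the consequences are a splitting of every $X\succ0$ into $m$ solutions of a compressed form of \eqref{eq:sdp}, an infinite family of universal zero patterns that the criterion of \cite{AD} does not detect, and a version of Rattray's theorem for $m$ functions.

\medskip\noindent
\textbf{Construction of the paper}.
Section \ref{sec:zero} proves a theorem on common zeros of maps defined on frames.
Section \ref{sec:solve} derives the upper bounds from it, proves the lower bounds, and gives consequences and examples.
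Section \ref{sec:concl} lists what remains open.
A lemma on null sets is proved in the appendix.

\section{Common zeros on the frame manifold}\label{sec:zero}

Fix a partition $\{1,\ldots,n\}=J_1\cup\cdots\cup J_p$ into nonempty \textit{classes}, and put $r_b=|J_b|$.
Given positive integers $m_1,\ldots,m_p$, we call the partition \textit{$(m_1,\ldots,m_p)$-separated} if
\[
|i-j|\ge m_b\qquad\text{for all distinct } i,j\in J_b .
\]
The main example is the partition into the nonempty residue classes modulo $m$, with every $m_b=m$.

\subsection{A product of Vandermonde determinants}

Put
\[
\Delta_b=\prod_{i,j\in J_b,\ i<j}(t_i+t_j)\in H^*(\cF).
\]

\begin{lemm}\label{lem:poly}
If the partition is $(m_1,\ldots,m_p)$-separated, there is a monomial $t^\mu=t_1^{\mu_1}\cdots t_n^{\mu_n}$ such that
\[
\Big\langle t^\mu\prod_{b=1}^p\Delta_b^{\,m_b-1},\,[\cF]\Big\rangle=1 .
\]
\end{lemm}
\begin{proof}
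For $i\in J_b$, let $\rho_i$ be the number of elements of $J_b$ smaller than $i$, and set
\[
v_i=(m_b-1)\rho_i,\qquad \mu_i=i-1-v_i .
\]
Separation gives $i-1\ge m_b\rho_i$, so $\mu_i\ge0$.
If $i<j$ are consecutive elements of $J_b$, then $\mu_j-\mu_i=(j-i)-(m_b-1)\ge1$.
Thus $\rho$ and $\mu$ are both strictly increasing along each class.

Modulo $2$, $\Delta_b$ is a Vandermonde determinant:
\[
\Delta_b=\sum_{\sigma\in\Sym(J_b)}\ \prod_{i\in J_b}t_i^{\rho_{\sigma(i)}} .
\]
Expanding $\prod_b\Delta_b^{m_b-1}$ therefore gives one term $t^a$ for each choice of permutations $\sigma_{b,k}\in\Sym(J_b)$, $1\le k\le m_b-1$, where
\[
a_i=\sum_{k=1}^{m_b-1}\rho_{\sigma_{b,k}(i)}\qquad(i\in J_b).
\]
If all these permutations are the identity, then $a=v$ and $a+\mu=(0,1,\ldots,n-1)$.
By Lemma \ref{lem:flag} this term contributes $1$.

Consider any other choice.
The triangle inequality in each class gives $\|a\|_2\le\|v\|_2$.
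Since $\rho$ and $\mu$ are strictly increasing along each class and some $\sigma_{b,k}$ is not the identity, the rearrangement inequality gives $\sum_ia_i\mu_i<\sum_iv_i\mu_i$.
Hence
\[
\|a+\mu\|_2^2<\|v+\mu\|_2^2=0^2+1^2+\cdots+(n-1)^2 .
\]
So $a+\mu$ is not a permutation of $(0,\ldots,n-1)$, and this term contributes $0$.
\end{proof}

\subsection{The zero theorem}

For a frame $L$ and a matrix $T\in\H^n$, define
\[
V_b(L)=\bigoplus_{i\in J_b}L_i,\qquad
\off_b(T;L)=\sum_{i,j\in J_b,\ i\ne j}P_{L_i}TP_{L_j},
\]
and let $\cO_b(L)=\{\off_b(T;L):T\in\H^n\}$.
This is the space of Hermitian matrices that are supported on $V_b(L)$ and have zero diagonal in the frame $L$.
The group $W=\prod_b\Sym(J_b)$ acts freely on $\cF$ by permuting the lines within each class.
All three objects just defined are unchanged by this action.

\begin{theo}\label{theo:zero}
Let the partition be $(m_1,\ldots,m_p)$-separated.
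For $1\le b\le p$ and $1\le\ell\le m_b$, let $s_{b,\ell}:\cF\to\H^n$ be a continuous $W$-invariant map with $s_{b,\ell}(L)\in\cO_b(L)$ for all $L$.
Then all the maps $s_{b,\ell}$ vanish at a common frame.
\end{theo}
\begin{proof}
\textit{Step 1: the obstruction class}.
The quotient $\cM=\cF/W$ is a closed manifold. Let $q:\cF\to\cM$, $L\mapsto[L]$, be the projection.
The spaces $\cO_b(L)$ form a vector bundle $\cO_b$ over $\cM$, and the given maps form a section of $\bigoplus_b\cO_b^{\oplus m_b}$.
Put $e_b=e(\cO_b)$.
By Lemma \ref{lem:euler}(i), it suffices to prove that
\begin{equation}\label{eq:goal}
\prod_b e_b^{m_b}\ne0\quad\text{in } H^*(\cM).
\end{equation}
A matrix in $\cO_b(L)$ is determined by its components $L_i\to L_j$ with $i<j$ in $J_b$, and these components are arbitrary.
So $q^*\cO_b\cong\bigoplus_{i<j}\Hom_\F(L_i,L_j)$, and Lemma \ref{lem:euler} gives
\begin{equation}\label{eq:pull}
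q^*e_b=\Delta_b .
\end{equation}

\textit{Step 2: an auxiliary manifold}.
Let $\cG$ be the manifold of orthogonal decompositions $(V_1,\ldots,V_p)$ of $\F^n$ with $\dim V_b=r_b$.
Both $\cF$ and $\cM$ are smooth fibre bundles over $\cG$, so their fibre product
\[
\cY=\{(L,[M])\in\cF\times\cM:\ V_b(L)=V_b(M)\text{ for all }b\}
\]
is a closed smooth manifold.
Let $\pi:\cY\to\cF$ and $\kappa:\cY\to\cM$ be the projections.
The map $\tau(L)=(L,[L])$ embeds $\cF$ in $\cY$, with $\pi\tau=\mathrm{id}$ and $\kappa\tau=q$.

Put $H_L=\sum_{j=1}^n j\,P_{L_j}$, and define a smooth section of $\kappa^*\big(\bigoplus_b\cO_b\big)$ by
\[
\eta(L,[M])=\big(\off_b(H_L;M)\big)_{b=1}^p .
\]

\noindent\textit{Claim. The section $\eta$ is transverse to the zero section, and its zero set is $\tau(\cF)$.}

The matrix $H_L$ preserves each space $V_b(L)=V_b(M)$.
Hence $\eta(L,[M])=0$ if and only if every line of $M$ is an eigenline of $H_L$.
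The eigenvalues of $H_L$ are distinct, so its eigenlines in $V_b(L)$ are exactly the $L_j$ with $j\in J_b$.
Thus $\eta(L,[M])=0$ if and only if $[M]=[L]$.

To check transversality at $\tau(L)$, choose unit vectors $u_j\in L_j$.
Let $K$ be a skew-Hermitian matrix whose entries $K_{ij}=u_i^*Ku_j$ vanish unless $i$ and $j$ are distinct and in the same class.
Then $\exp(sK)$ preserves every $V_b(L)$, so $s\mapsto(L,[\exp(sK)L])$ is a curve in $\cY$.
Along this curve, in the basis $\exp(sK)u_j$, the $(i,j)$ entry of $\eta$ is
\[
u_i^*\exp(-sK)\,H_L\exp(sK)\,u_j\qquad(i\ne j\text{ in the same class}).
\]
Its derivative at $s=0$ is $u_i^*(H_LK-KH_L)u_j=(i-j)K_{ij}$.
As $K$ varies, these derivatives fill the fibre $\bigoplus_b\cO_b(L)$.
This proves the claim.

\textit{Step 3: evaluation}.
Take $t^\mu$ from Lemma \ref{lem:poly} and put
\[
u=\pi^*(t^\mu)\cdot\kappa^*\Big(\prod_be_b^{m_b-1}\Big)\in H^{dN}(\cY).
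\]
The bundle in the claim has top class $\kappa^*\big(\prod_be_b\big)$.
By the claim, Lemma \ref{lem:euler}(ii) and \eqref{eq:pull},
\[
\Big\langle \pi^*(t^\mu)\cdot\kappa^*\Big(\prod_be_b^{m_b}\Big),[\cY]\Big\rangle
=\langle\tau^*u,[\cF]\rangle
=\Big\langle t^\mu\prod_b\Delta_b^{m_b-1},[\cF]\Big\rangle=1 .
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{rema}
The passage to $\cM$ is needed.
For residue classes modulo $m$, the class \eqref{eq:goal} pulls back to $\prod_b\Delta_b^m$ on $\cF$.
This polynomial is $W$-invariant modulo $2$, so it comes from $\cG$.
For large $n$ its degree exceeds $\dim\cG$, and it therefore vanishes.
Step 2 removes one factor $\Delta_b$ from each class, because one matrix can always be diagonalized within each block.
\hfill$\diamond$
\end{rema}

\subsection{An example}

\begin{exam}
Let $n=5$, $J_1=\{1,3,5\}$, $J_2=\{2,4\}$ and $m_1=m_2=2$.
Then $\rho=v=(0,0,1,1,2)$ and $\mu=(0,1,1,2,2)$.
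In the expansion of $t^\mu\Delta_1\Delta_2$, the exponents of $(t_1,t_3,t_5)$ run over
\[
(0,2,4),\quad(0,3,3),\quad(1,1,4),\quad(1,3,2),\quad(2,1,3),\quad(2,2,2),
\]
and those of $(t_2,t_4)$ run over $(1,3)$ and $(2,2)$.
Exactly one of the twelve combinations is a permutation of $(0,1,2,3,4)$, as Lemma \ref{lem:poly} predicts.
On the other hand, $\Delta_1^2\Delta_2^2$ has degree $8d$ and $\dim\cG=6d$, so this class is zero.
\hfill$\diamond$
\end{exam}

\section{Solving the blockwise SDC problem}\label{sec:solve}

\subsection{Upper bounds}

\begin{theo}\label{theo:unitary}
Let $J_1,\ldots,J_p$ be an $(m_1,\ldots,m_p)$-separated partition of $\{1,\ldots,n\}$, and let $C_{b,1},\ldots,C_{b,m_b}\in\H^n$ be given for each $b$.
Then there is a unitary $U\in\F^{n\times n}$ such that, for all $b$ and $\ell$, the principal submatrix of $U^*C_{b,\ell}U$ indexed by $J_b$ is diagonal.

In particular, for any $C_1,\ldots,C_m\in\H^n$ there is a unitary $U$ with
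\begin{equation}\label{eq:pattern}
(U^*C_\ell U)_{ij}=0\qquad\text{for all $\ell$ and all $i\ne j$ with $i\equiv j\pmod m$.}
\end{equation}
Hence $\chu(C_1,\ldots,C_m)\le m$, with blocks whose sizes differ by at most one.
\end{theo}
\begin{proof}
Apply Theorem \ref{theo:zero} to $s_{b,\ell}(L)=\off_b(C_{b,\ell};L)$.
At a common zero $L$, take unit vectors $u_i\in L_i$ as the columns of $U$.
Then $u_i^*C_{b,\ell}u_j=0$ for distinct $i,j\in J_b$.
For the second statement, use the residue classes modulo $m$ and $C_{b,\ell}=C_\ell$.
\end{proof}

A definite collection needs one block fewer if we allow general congruences inside the blocks.

\begin{theo}\label{theo:definite}
Let $m\ge2$ and let $\cC=(C_1,\ldots,C_m)$ be definite. Then $\cho(\cC)\le m-1$.
\end{theo}
\begin{proof}
Let $C_0=\sum_\ell\lambda_\ell C_\ell\succ0$. After renumbering, $\lambda_m\ne0$.
It then suffices to diagonalize $C_0,C_1,\ldots,C_{m-1}$ on each subspace.
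For a subspace $V$, put
\[
Q_V=(P_VC_0P_V+I-P_V)^{-1/2}P_V .
\]
This Hermitian matrix depends continuously on $V$.
It maps $V$ bijectively onto itself and satisfies $Q_VC_0Q_V=P_V$.

Partition $\{1,\ldots,n\}$ into residue classes modulo $m-1$, and apply Theorem \ref{theo:zero} to
\[
s_{b,\ell}(L)=\off_b\big(Q_{V_b(L)}C_\ell Q_{V_b(L)};L\big),\qquad \ell=1,\ldots,m-1 .
\]
These maps are $W$-invariant because $V_b(L)$ is.
Let $L$ be a common zero. Write $V_b=V_b(L)$ and choose unit vectors $u_i\in L_i$.
The vectors $x_i=Q_{V_b}u_i$, $i\in J_b$, form a basis of $V_b$.
For distinct $i,j\in J_b$ we have $x_i^*C_0x_j=u_i^*u_j=0$ and $x_i^*C_\ell x_j=0$ for $1\le\ell\le m-1$.
So $\cC$ is SDC on each of the mutually orthogonal spaces $V_b$.
\end{proof}

\subsection{Lower bounds}

\begin{theo}\label{theo:lower}
Let $m\ge2$. Almost every $\cC\in(\H^n)^m$ satisfies
\[
\chu(\cC)\ge\frac{mn}{n+m-1},\qquad
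\cho(\cC)\ge\frac{(m-1)n}{n+m-2},\qquad
\chc(\cC)\ge\frac{mn}{2n+m-2}.
\]
Consequently:
\begin{enumerate}[\rm (i)]
\item if $n>(m-1)^2$, then $\chu(\cC)=m$ for almost every $\cC$;
\item if $n>(m-2)^2$, then $\cho(\cC)\in\{m-1,m\}$ for almost every $\cC$, and $\cho(\cC)=m-1$ for almost every definite $\cC$.
\end{enumerate}
\end{theo}
\begin{proof}
Fix a partition of $\{1,\ldots,n\}$ into $p$ classes of sizes $r_b$.
The number of pairs lying in a common class is
\begin{equation}\label{eq:S}
S=\sum_b\binom{r_b}{2}\ge\frac n2\Big(\frac np-1\Big).
\end{equation}
A blockwise diagonalizing basis determines $n$ linearly independent lines.
In each of the three versions of the problem, these lines range over a manifold of known dimension.
\begin{itemize}
\item For $\chu$ the lines form a frame, and the dimension is $dN$.
\item For $\cho$ we first choose a point of $\cG$, which has dimension $d(N-S)$. We then choose $r_b$ independent lines in each $V_b$, which adds $\sum_bdr_b(r_b-1)=2dS$. The total is $d(N+S)$.
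\item For $\chc$ the lines are only required to be independent, and the dimension is $2dN$.
\end{itemize}
There are finitely many partitions.
By Lemma \ref{lem:null}, for almost every $\cC$, a partition can occur only if $mdS$ is at most the relevant dimension.
This condition reads $aS\le N$, with $a=m$, $a=m-1$ and $a=m/2$, respectively.
Together with \eqref{eq:S}, it gives $a(n/p-1)\le n-1$, that is,
\[
p\ge\frac{an}{n+a-1}.
\]
These are the three stated bounds.
Finally, $an/(n+a-1)>a-1$ if and only if $n>(a-1)^2$.
Statements (i) and (ii) now follow from Theorems \ref{theo:unitary} and \ref{theo:definite}.
\end{proof}

The definite collections form a nonempty open set, so the last statement in (ii) is not vacuous.

\begin{rema}
For fixed $m$, the pattern \eqref{eq:pattern} is asymptotically as large as any zero pattern can be.
By \eqref{eq:S} it contains at least $n(n-m)/(2m)$ pairs $\{i,j\}$.
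By Lemma \ref{lem:null}, no pattern with more than $n(n-1)/(2m)$ off-diagonal pairs can be imposed unitarily on every collection of $m$ matrices.
\hfill$\diamond$
\end{rema}

\subsection{Some consequences}

We first return to the system \eqref{eq:sdp}.
It asks whether \textit{some} $X\succ0$ satisfies the equations.
If $m$ summands are allowed, then \textit{every} $X\succ0$ satisfies a compressed form of them.

\begin{coro}\label{coro:sdp}
Let $C_1,\ldots,C_m\in\H^n$.
Every $X\succ0$ is a sum $X=X_1+\cdots+X_m$ of positive semidefinite matrices with $\sum_b\rk X_b=n$ and
\[
X_b\,(C_iX_bC_j-C_jX_bC_i)\,X_b=0\qquad\text{for all } b,i,j .
\]
\end{coro}
\begin{proof}
Let $Q=X^{1/2}$ and apply Theorem \ref{theo:unitary} to the matrices $QC_\ell Q$.
We obtain orthogonal projections $\Pi_1,\ldots,\Pi_m$, possibly zero, with sum $I$, such that for each $b$ the matrices $\Pi_bQC_\ell Q\Pi_b$ commute.
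Put $X_b=Q\Pi_bQ$ and multiply the commutation relations by $Q$ on both sides.
\end{proof}

If only one summand is nonzero, these equations are exactly \eqref{eq:sdp}.

\begin{coro}\label{coro:single}
Every $A\in\C^{n\times n}$ is unitarily similar to a matrix
\[
\begin{bmatrix}D_1&*\\ *&D_2\end{bmatrix}
\]
with $D_1$ and $D_2$ diagonal, of orders $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.
\end{coro}
\begin{proof}
Write $A=C_1+\mathrm iC_2$ with $C_1,C_2$ Hermitian and use \eqref{eq:pattern} with $m=2$.
Then list the odd indices first.
\end{proof}

\begin{rema}
In the language of \cite{AD}, the pattern $I=\{(i,j):i\ne j,\ i\equiv j\pmod 2\}$ is \textit{universal}.
That paper calls a pattern \textit{singular} if $\prod_{(i,j)\in I}(t_i-t_j)$ vanishes in the real cohomology of the complex flag manifold, and shows that nonsingular patterns are universal.
It reports only one pattern without diagonal positions that is both singular and universal, of order $4$.

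Our pattern is singular for every $n\ge5$.
Indeed, the product is $W$-invariant, so it comes from the Grassmannian $\cG$, of complex dimension $r_1r_2$.
Its degree $r_1(r_1-1)+r_2(r_2-1)$ exceeds $r_1r_2$ when $r_1=\lceil n/2\rceil$, $r_2=\lfloor n/2\rfloor$ and $n\ge5$.
\hfill$\diamond$
\end{rema}

An \textit{operator system} is a subspace $\mathcal S\subseteq\C^{n\times n}$ that contains $I$ and is closed under $*$.
Its \textit{chromatic number} is the least number of classes into which some orthonormal basis can be divided so that $u^*Av=0$ for all $A\in\mathcal S$ and all distinct $u,v$ in one class.

\begin{coro}\label{coro:graph}
An operator system of dimension $D\ge2$ has chromatic number at most $D-1$.
For $D\ge3$ and $n>(D-2)^2$, this bound is attained.
\end{coro}
\begin{proof}
The system has a basis $I,C_1,\ldots,C_{D-1}$ of Hermitian matrices, and its chromatic number is $\chu(C_1,\ldots,C_{D-1})$.
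Apply Theorems \ref{theo:unitary} and \ref{theo:lower}(i).
For the second statement, note that $D\le n^2$, so almost every choice of the $C_\ell$ gives a system of dimension $D$.
\end{proof}

Theorem \ref{theo:zero} does not require the forms to be bilinear.
For $m=1$, the following is Rattray's theorem in the form of \cite[Theorem 1]{BK}.

\begin{coro}\label{coro:rattray}
Let $f_1,\ldots,f_m:S^{n-1}\times S^{n-1}\to\R$ be continuous functions with $f_\ell(x,y)=f_\ell(y,x)=-f_\ell(-x,y)$.
Then $\R^n$ has an orthonormal basis $u_1,\ldots,u_n$ such that $f_\ell(u_i,u_j)=0$ for all $\ell$ and all $i\ne j$ with $i\equiv j\pmod m$.
\end{coro}
\begin{proof}
Take the residue classes modulo $m$. For unit vectors $u_i\in L_i$, put
\[
s_{b,\ell}(L)=\sum_{i,j\in J_b,\ i\ne j}f_\ell(u_i,u_j)\,u_iu_j^{T}.
\]
This is a symmetric matrix in $\cO_b(L)$.
It depends neither on the signs of the $u_i$ nor on their order within a class, so Theorem \ref{theo:zero} applies.
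\end{proof}

\subsection{Examples}

\begin{exam}
Take the first two matrices of \cite[Example 2]{LN}:
\[
C_1=\begin{bmatrix}1&3&-1\\3&6&0\\-1&0&-2\end{bmatrix},\qquad
C_2=\begin{bmatrix}0&0&0\\0&-3&2\\0&2&-1\end{bmatrix}.
\]
Here $\det(C_1+\lambda C_2)=-\lambda^2$.
If the pair were SDC, the multiplicity of the root $0$ would equal $\dim\ker C_1=1$. So the pair is not SDC.

For $n=3$ and $m=2$, the pattern \eqref{eq:pattern} asks for a unit vector $u_1$ with $\det[\,u_1\ \ C_1u_1\ \ C_2u_1\,]=0$ and a unit vector $u_3$ orthogonal to these three columns.
We may take
\[
u_1=(1,0,0)^T,\qquad u_2=\tfrac1{\sqrt{10}}(0,3,-1)^T,\qquad u_3=\tfrac1{\sqrt{10}}(0,1,3)^T .
\]
With $U=[\,u_1\ u_2\ u_3\,]$,
\[
U^TC_1U=\begin{bmatrix}1&\sqrt{10}&0\\ \sqrt{10}&26/5&12/5\\0&12/5&-6/5\end{bmatrix},\qquad
U^TC_2U=\begin{bmatrix}0&0&0\\0&-4&1\\0&1&0\end{bmatrix}.
\]
Thus $\chc=\cho=\chu=2$.
\hfill$\diamond$
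\end{exam}

\begin{exam}
Let $n$ be divisible by $4$.
The odd indices, the indices congruent to $2$ modulo $4$, and the multiples of $4$ form a $(2,4,4)$-separated partition.
Given one pair and two quadruples of Hermitian matrices, Theorem \ref{theo:unitary} splits $\F^n$ into orthogonal subspaces of dimensions $n/2$, $n/4$ and $n/4$.
The compressions of the pair commute on the first subspace, and those of the two quadruples commute on the second and third, respectively.
This solves $d(n^2-3n)/2$ real equations on a manifold of dimension $d(n^2-n)/2$.
\hfill$\diamond$
\end{exam}

\section{Conclusion and discussion}\label{sec:concl}

For $m$ Hermitian or real symmetric matrices of order $n>(m-1)^2$, the worst case of the unitary blockwise SDC problem is exactly $m$.
For definite collections with $m\ge2$ and $n>(m-2)^2$, the worst case with orthogonal subspaces and arbitrary congruences inside them is exactly $m-1$.

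Several questions remain.
Without definiteness, our results leave the two values $m-1$ and $m$ for the worst case of $\cho$ when $n>(m-2)^2$. For $m=2$ and $n\ge2$ the value is $2$, since some pairs are not SDC.
For $\chc$ and large $n$, we only place the worst case between about $m/2$ and $m$.
We have not determined the worst case of $\chu$ for $n\le(m-1)^2$.

Finally, the proof gives no efficient way to find the subspaces $V_b$.
Once they are known, the Jacobi-like stage of the algorithm in \cite{LN} can be applied to the commuting compressions.
It would be useful to have a polynomial-time method that finds such subspaces approximately, even with $O(m)$ blocks in place of $m$.

\appendix
\section{A lemma on null sets}

\begin{lemm}\label{lem:null}
Let $\mathcal E$ be a set of $S$ two-element subsets of $\{1,\ldots,n\}$.
Let $\cB$ be a smooth submanifold of the manifold of $n$-tuples of linearly independent lines in $\F^n$, with $\dim\cB<mdS$.
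Then the set of $\cC\in(\H^n)^m$ for which some $(\F x_1,\ldots,\F x_n)\in\cB$ satisfies
\begin{equation}\label{eq:null}
x_i^*C_\ell x_j=0\qquad\text{for all $\ell$ and all }\{i,j\}\in\mathcal E
\end{equation}
has measure zero.
\end{lemm}
\begin{proof}
Fix a point of $\cB$.
Since $x_1,\ldots,x_n$ is a basis, $C\mapsto(x_i^*Cx_j)_{i,j}$ is a linear automorphism of $\H^n$.
So \eqref{eq:null} defines a real subspace of $(\H^n)^m$ of codimension $mdS$.
These subspaces form a smooth vector bundle over $\cB$, whose total space has dimension
\[
\dim\cB+m\dim\H^n-mdS<m\dim\H^n .
\]
The set in question is the image of this total space under a smooth map to $(\H^n)^m$, and therefore has measure zero.
\end{proof}

\end{document}
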